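\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{On a Hypergraph Edge Coloring Problem\\ with Any Number of Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a hypergraph on jobs and machines, where the machines are partitioned into $p$ groups, an edge joins a job to a machine, and a hyperedge joins a job to a whole group. Kubiak proved that $\chi'(H)=\lceil\chi'_f(H)\rceil$ for $p=2$. We bound the gap $\chi'(H)-\lceil\chi'_f(H)\rceil$ for every $p$. It never exceeds $3\cdot 2^{p-1}$, and for $p\geq 3$ it can be $\Omega(2^p/\sqrt p)$. We find the exact order of the largest gap in two cases. It is $\Theta(2^p/\sqrt p)$ if $p\geq3$ and no job has both edges and hyperedges. It is $\Theta(\binom ps)$ if at most $s$ jobs have hyperedges, where $1\leq s\leq p/3$. In both cases, for fixed $p$, this is also the order of the best additive error achievable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$ (multiplicities are written in unary). The problem models timetabling with group lectures and open shops with multiprocessor operations.
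\end{abstract}

\section{The problem and the results}

Let $\mathcal J$ be a set of \emph{jobs}, and let $\mathcal M$ be a set of \emph{machines} partitioned into non-empty \emph{groups} $\mathcal G_1,\dots,\mathcal G_p$. We consider hypergraphs $H$ on $\mathcal M\cup\mathcal J$ that consist of \emph{edges} $\{h,j\}$ and \emph{hyperedges} $\mathcal G_\ell\cup\{j\}$, where $h\in\mathcal M$, $j\in\mathcal J$ and $\ell\in[p]=\{1,\dots,p\}$. Both may be repeated, and we call each copy an \emph{operation}. A \emph{matching} is a set of pairwise disjoint operations. The edge chromatic number $\chi'(H)$ is the least number of matchings that partition the operations. Its fractional version $\chi'_f(H)$ is the least total weight of non-negatively weighted matchings that cover each operation with weight $1$. The \emph{gap} of $H$ is $\chi'(H)-\lceil\chi'_f(H)\rceil$.

For $p=2$, de Werra, Kis and Kubiak \cite{DWKK} showed that $\chi'(H)$ may exceed $\chi'_f(H)$. Kis, de Werra and Kubiak \cite{KDWK} showed that the gap is at most $1$ and conjectured that it is $0$. Kubiak \cite{K} proved the conjecture. This paper shows what takes the place of his theorem when there are more groups.

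Let $\Gamma$ be the bipartite multigraph with the jobs on one side, the machines and $p$ vertices $\mathcal G_1,\dots,\mathcal G_p$ on the other, and one edge for each operation. A \emph{type} is a set $S\subseteq[p]$. A hyperedge at $\mathcal G_\ell$ \emph{fits} $S$ if $\ell\in S$, and an edge at a machine of $\mathcal G_\ell$ \emph{fits} $S$ if $\ell\notin S$. The matchings of $H$ are exactly the matchings of $\Gamma$ whose members fit a common type. Thus a coloring splits into $2^p$ parts, which for $p=2$ are the four parts used in \cite{DWKK,KDWK,K}. This leads to the linear program
\begin{equation*}
LP=\min\sum_S t_S
\end{equation*}
subject to
\begin{align}
\sum_S x_{eS}&=1 &&\text{for each operation } e,\label{A1}\\
\sum_{e\ni v}x_{eS}&\leq t_S &&\text{for each vertex $v$ of $\Gamma$ and each type } S,\label{A2}\\
x_{eS}&\geq 0, &&\text{with } x_{eS}=0 \text{ if $e$ does not fit } S.\label{A3}
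\end{align}
We call $\mathbf x$ a \emph{$\mathbf t$-assignment} if (\ref{A1})--(\ref{A3}) hold. Lemma \ref{lp} below shows that $LP=\chi'_f(H)$.

A job that belongs to a hyperedge is a \emph{professor}. The hypergraph is \emph{separated} if no professor belongs to an edge. We prove two upper bounds, both independent of the number of jobs, the number of machines and the multiplicities.

\begin{theorem}\label{general}
Each $H$ with $p$ groups satisfies
\[\chi'(H)\leq\lceil\chi'_f(H)\rceil+3\cdot2^{p-1}.\]
If $H$ has at most $s$ professors, then also $\chi'(H)<\chi'_f(H)+\frac32\sum_{i=1}^s\binom pi+4$.
\end{theorem}

\begin{theorem}\label{separated}
There is an absolute constant $c_0$ such that each separated $H$ with $p$ groups satisfies
\[\chi'(H)\leq\chi'_f(H)+c_0\,2^p/\sqrt p.\]
\end{theorem}

In statements about running time the multiplicities are written in unary. For fixed $p$, the proofs of both theorems find the colorings in polynomial time. The next two theorems show that an exponential term is unavoidable, both for the linear program and, unless $\mathrm P=\mathrm{NP}$, for any polynomial time algorithm.

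\begin{theorem}\label{lower}
For $p\geq4$ and $1\leq s\leq p-2$ there is a separated $H$ with $p$ groups, $s$ professors, and gap at least $\frac1{50}\binom{p-1}{s}$. There is also a separated $H$ with three groups, one professor, and positive gap.
\end{theorem}

\begin{theorem}\label{hard}
There is an absolute constant $\varepsilon>0$ with the following property. Fix $p\geq4$ and $1\leq s\leq p-2$. Given an integer $T$ and a separated $H$ with $p$ groups and $s$ professors, it is NP-hard to distinguish $\chi'(H)\leq T$ from $\chi'(H)\geq T+\varepsilon\binom{p-1}{s}$.
\end{theorem}

\begin{corollary}\label{order}
Let $p\geq3$. With absolute implied constants, the largest gap of a hypergraph with $p$ groups is
\begin{enumerate}
\item $\Omega(2^p/\sqrt p)$ and at most $3\cdot2^{p-1}$ over all hypergraphs;
\item $\Theta(2^p/\sqrt p)$ over separated hypergraphs;
\item $\Theta(\binom ps)$ over hypergraphs with at most $s$ professors, for $1\leq s\leq p/3$.
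\end{enumerate}
\end{corollary}

We leave open the factor $\sqrt p$ in the first item. The constant $c_0$ that we obtain is large, so Theorem \ref{separated} is better than Theorem \ref{general} only for large $p$. Our proofs neither use nor recover the exact equality for $p=2$.

The hypergraphs come from the timetabling model of Asratian and de Werra \cite{ADW}. Jobs are teachers, machines are classes, hyperedges are lectures attended by a whole group, and colors are periods. For any number of groups, \cite{ADW} gives a $7/6$-approximation under an additional assumption on the data. The separated model is that of de Werra, Asratian and Durand \cite{DWAD}, who showed it NP-complete already for three groups and one professor. A positive gap for $p=3$ was therefore to be expected. In the open shop of \cite{DWKK}, $\chi'(H)-\chi'_f(H)$ is the increase in makespan caused by allowing preemptions at integer points only. We know of no earlier bound on it in terms of $p$ alone for $p\geq3$, and of no earlier example with gap greater than $1$.

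Theorem \ref{general} is a short application of known methods. Its rounding lemma is a weighted form of an argument of Kir\'aly, Lau and Singh \cite{KLS}, which descends from that of Beck and Fiala \cite{BF}. Rohwedder and Schnaars likewise round edges into blocks of colors and then color each block; see \cite{RS} and their work on coflow scheduling described there. This approach loses a constant for each type. The main work of the paper is to lose less than that in Theorem \ref{separated}, and to prove the lower bounds.

\section{Edge colorings with $\lceil LP\rceil+3\cdot2^{p-1}$ colors}

For a vector $\mathbf x$ and a set $C$ of its coordinates we write $x(C)=\sum_{f\in C}x_f$.

\begin{lemma}\label{lp}
We have $LP=\chi'_f(H)$. If $H$ has at most $s$ professors, then some optimal solution has $t_S=0$ whenever $|S|>s$. If $\mathbf t$ is integral and has an integral $\mathbf t$-assignment, then $\chi'(H)\leq\sum_St_S$.
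\end{lemma}

\begin{proof}
Take a fractional coloring. To each of its matchings attach the set of all $\ell$ for which it contains a hyperedge at $\mathcal G_\ell$. This type has at most $s$ elements, and all members of the matching fit it. Let $t_S$ be the weight of the matchings of type $S$, and let $x_{eS}$ be the weight of those among them that contain $e$. Then (\ref{A1})--(\ref{A3}) hold.

Conversely, take a $\mathbf t$-assignment. If $t_S>0$, then $(x_{eS}/t_S)_e$ is a fractional matching of the bipartite graph $\Gamma$. It is therefore a convex combination of matchings whose members fit $S$. This gives a fractional coloring of weight $\sum_St_S$. In the integral case the operations assigned to $S$ form a subgraph of $\Gamma$ of maximum degree at most $t_S$, and K\H onig's theorem colors it with $t_S$ colors.
\end{proof}

\begin{lemma}\label{round}
Let a finite set $X$ be partitioned into blocks, and let $\mathbf x\in[0,1]^X$ have sum $1$ on each block. Let $\mathcal C$ be a finite family of subsets of $X$, with tolerances $\delta_C>0$ such that $\sum_{C\ni f}1/\delta_C\leq1$ for each $f\in X$. Then there is $\mathbf z\in\{0,1\}^X$ with sum $1$ on each block such that $z_f=0$ whenever $x_f=0$, and
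\[z(C)<x(C)+\delta_C\qquad C\in\mathcal C.\]
\end{lemma}

\begin{proof}
Start with $\mathbf z=\mathbf x$. Call $C$ \emph{safe} if it contains fewer than $x(C)+\delta_C$ positive coordinates of $\mathbf z$. We maintain the block sums, and the equality $z(C)=x(C)$ for each unsafe $C$. Integral coordinates never change, so a safe set stays safe.

Let $\Phi$ be the set of fractional coordinates. Each unsafe $C$ satisfies
\begin{equation}\label{unsafe}
\sum_{f\in C\cap\Phi}(1-z_f)\geq\delta_C.
\end{equation}
If $\Phi=\emptyset$, then all sets are safe and we are done. Otherwise let $w_f\leq1$ be the sum of $1/\delta_C$ over the unsafe sets containing $f$. By (\ref{unsafe}) there are at most $\sum_{f\in\Phi}(1-z_f)w_f$ unsafe sets. Exactly $\sum_{f\in\Phi}z_f$ blocks meet $\Phi$. Hence we maintain at most $|\Phi|$ equations in the variables of $\Phi$.

If there are exactly $|\Phi|$ equations, then $w_f=1$ for all $f\in\Phi$. The left hand sides for the unsafe sets, multiplied by $1/\delta_C$, then have the same sum as the left hand sides for the blocks. So in either case the rank is less than $|\Phi|$. Any vertex of the polytope that these equations define in $[0,1]^\Phi$ therefore has an integral coordinate. Move to such a vertex and repeat.
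\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Take an optimal $(\mathbf t,\mathbf x)$ as in Lemma \ref{lp}. Let $\mu$ be the number of types $S\notin\{\emptyset,[p]\}$ with $t_S>0$. Consider each such $S$, and let $\lambda$ be the fractional part of $t_S$. If $\lambda>1/2$, then round $t_S$ up. Otherwise transfer the fraction $\lambda/t_S$ of each $x_{eS}$ to the type $\emptyset$ if $e$ is an edge, and to the type $[p]$ if $e$ is a hyperedge. Then decrease $t_S$ by $\lambda$, and increase both $t_\emptyset$ and $t_{[p]}$ by $\lambda$. Either step keeps the solution feasible and costs at most $1/2$. Finally round $t_\emptyset$ and $t_{[p]}$ up. We obtain an integral vector $\mathbf n$ with at most $\mu+2$ positive entries and $\sum_Sn_S<LP+\mu/2+2$, together with an $\mathbf n$-assignment.

Apply Lemma \ref{round} to this assignment. The blocks correspond to the operations. The sets are $\{(e,S):e\ni v\}$, one for each vertex $v$ of $\Gamma$ and each type $S$, with tolerance $2$. Each variable lies in two of them. After the rounding, each vertex has at most $n_S+1$ operations assigned to $S$, and none if $n_S=0$. By Lemma \ref{lp},
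\[\chi'(H)<\chi'_f(H)+\tfrac32\mu+4.\]
The second claim follows from $\mu\leq\sum_{i=1}^s\binom pi$. Since $\mu\leq2^p-2$, the integer $\chi'(H)-3\cdot2^{p-1}$ is less than $\chi'_f(H)+1$. This gives the first claim.
\end{proof}

\section{Preliminaries}

We use two auxiliary kinds of bipartite graphs, the first for Theorem \ref{separated} and the second for Theorems \ref{lower} and \ref{hard}.

A \emph{labeled graph} is a bipartite multigraph between jobs and \emph{resources} in which each resource $h$ has a label $\ell(h)\in[p]$. An edge at $h$ fits $S$ if $\ell(h)\in S$, and $\mathbf t$-assignments are defined by (\ref{A1})--(\ref{A3}). A \emph{palette} is a finite set of colors in which each color $c$ has a type $S(c)$. An edge coloring is \emph{admissible} if it is proper and each edge fits the type of its color.

A \emph{list graph} $F$ is a bipartite graph, with left and right vertices, in which each vertex $v$ has a list $L(v)$. A \emph{coloring} of $F$ is a proper edge coloring that gives each edge $uv$ a color from $L(u)\cap L(v)$. A \emph{fractional coloring} distributes a unit weight of each edge $uv$ over $L(u)\cap L(v)$, so that each color has weight at most $1$ at each vertex. The \emph{defect} $\rho(F)$ is the least number of edges whose deletion makes $F$ colorable, divided by $|V(F)|$.

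A subset $U$ of a partially ordered set is an \emph{up-set} if $q\in U$ and $q\leq q'$ imply $q'\in U$. A \emph{down-set} is the complement of an up-set.

The rest of the paper is organized as follows. Section \ref{Smerge} shows that a labeled graph may be colored separately at its two sides, provided the two colors of each edge have suitably nested types. It is then enough to control rounding errors on up-sets and down-sets of types. Section \ref{Sgrid} arranges the types in grids in which these sets have short boundaries, and Section \ref{Slabel} does the rounding. Section \ref{Sdefect} builds list graphs whose defect is linear in the number of colors. Section \ref{Ssim} shows that $p$ groups can simulate arbitrary lists on $\binom{p-1}s$ colors. Section \ref{Sproofs} completes the proofs.

\section{Merging two one-sided colorings}\label{Smerge}

The following lemma adapts K\H onig's alternating path argument.

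\begin{lemma}\label{merge}
Let $\alpha$ and $\beta$ map the edges of a labeled graph to a palette. Suppose that $\alpha$ is injective on the edges at each job, that $\beta$ is injective on the edges at each resource, and that
\begin{equation}\label{nest}
\ell(h)\in S(\beta(e))\subseteq S(\alpha(e))\qquad\text{for each edge }e=jh.
\end{equation}
Then the graph has an admissible coloring from this palette.
\end{lemma}

\begin{proof}
Call $e$ \emph{settled} if $\alpha(e)=\beta(e)$. The settled edges are admissibly colored, so it suffices to increase their number while keeping the assumptions. Let $e_0=j_0h_0$ be unsettled, with $a=\beta(e_0)$ and $b=\alpha(e_0)$. Then $S(a)\subseteq S(b)$. No settled edge at $j_0$ has color $b$, and no settled edge at $h_0$ has color $a$.

Consider the settled edges of colors $a$ and $b$. Their component containing $j_0$ is a path $Z$ that starts at $j_0$, possibly with no edges. It enters each of its resources by an edge of color $a$. Hence $h_0$ is not on $Z$, and the label of each resource on $Z$ lies in both $S(a)$ and $S(b)$. At each job of $Z$ exchange the values $a$ and $b$ of $\alpha$. At each resource of $Z$ exchange the values $a$ and $b$ of $\beta$. This preserves injectivity. The edges of $Z$ stay settled and satisfy (\ref{nest}), no other settled edge changes, and $e_0$ becomes settled with color $a$.

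Any other change occurs at the last vertex of $Z$, since at every other vertex both values are taken by edges of $Z$ or by $e_0$. If the last vertex is a job, then $b$ was taken there by the last edge of $Z$ or by $e_0$. So the only possible change is of a value of $\alpha$ from $a$ to $b$. If the last vertex is a resource, then the only possible change is of a value of $\beta$ from $b$ to $a$, and the label of this resource lies in $S(a)$. Both changes preserve (\ref{nest}).
\end{proof}

\section{The grids}\label{Sgrid}

Let $p\geq2$, and let $m=2^r$ be the power of two with $\sqrt p\leq m<2\sqrt p$. Split $[p]$ into sets $I_1$ and $I_2$ of sizes $p_1=\lfloor p/2\rfloor$ and $p_2=\lceil p/2\rceil$. By the theorems of Sperner and Dilworth, the subsets of $I_i$ can be partitioned into $\binom{p_i}{\lfloor p_i/2\rfloor}$ chains. Cut these into chains of at most $m$ sets. This can be done so that their number is at most
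\[\binom{p_i}{\lfloor p_i/2\rfloor}+\frac{2^{p_i}}m=O(2^{p_i}/\sqrt p).\]
Extend each chain to length $m$ by repeating its last set.

For each chain $X_1\subseteq\dots\subseteq X_m$ in $I_1$ and each chain $Y_1\subseteq\dots\subseteq Y_m$ in $I_2$ take a \emph{grid} $[m]\times[m]$, ordered coordinatewise. Its \emph{cell} $(a,b)$ has type $X_a\cup Y_b$. There are $\gamma=O(2^p/p)$ grids, and each type occurs in some cell. Let $P$ be the disjoint union of the grids together with a greatest element $\top$ of type $[p]$. If $q\leq q'$ in $P$, then the type of $q$ is contained in the type of $q'$.

Let $A_\ell$ be the set of elements of $P$ whose type contains $\ell$. Within a grid, $A_\ell$ consists of the cells whose first coordinate (if $\ell\in I_1$) or second coordinate (if $\ell\in I_2$) is at least some threshold.

We control errors on a dyadic subdivision, as is standard in geometric discrepancy, see Beck \cite{Beck}. For $0\leq i\leq r$ partition each grid into \emph{squares of level $i$}, of side $2^i$. Any two squares are nested or disjoint. For a square $Q$ of level $i$ put
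\[\delta(Q)=2(i+1)(i+2).\]
If $i<r$, then the \emph{parent} of $Q$ is the square of level $i+1$ containing it, and $Q^+$ denotes the greatest cell of the parent. If $i=r$, then $Q^+=\top$. In both cases $Q^+\geq q$ for all $q\in Q$. We call $Q$ \emph{active} if $Q^+\notin Q$.

For an up-set $U$ of $P$, let $\mathcal B(U)$ consist of the squares of level $r$ and of the squares whose parent meets both $U$ and $P\setminus U$. Put
\[B=128\gamma m=O(2^p/\sqrt p).\]

\begin{lemma}\label{boundary}
Each up-set $U$ satisfies $\sum_{Q\in\mathcal B(U)}\delta(Q)\leq B$.
\end{lemma}

\begin{proof}
Let $i<r$. The squares of level $i+1$ in a grid lie on fewer than $m/2^i$ diagonals of direction $(1,1)$. If a square meets $U$, then all later squares on its diagonal are contained in $U$. So at most one square on each diagonal meets both $U$ and $P\setminus U$. Hence each grid has at most $4m/2^i$ squares of level $i$ in $\mathcal B(U)$. This bound also holds for $i=r$. The sum is therefore at most $8\gamma m\sum_{i\geq0}(i+1)(i+2)2^{-i}=128\gamma m$.
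\end{proof}

\subsection{The lifting}

Let $\mathbf n$ be a non-negative integral vector. Take $n_S$ colors of each type $S$, and call them \emph{ordinary}. For each $S$ choose a cell of type $S$ to be the \emph{home} of these $n_S$ colors. For $Z\subseteq P$, let $n(Z)$ be the number of ordinary colors with home in $Z$.

To make room for rounding errors at the resources we move some colors up. Process the active squares in order of non-increasing level. At the turn of $Q$, consider the colors with home in $Q$ that have not been lifted yet. Mark $\delta(Q)$ of them whose homes have the largest first coordinates, and $\delta(Q)$ of them whose homes have the largest second coordinates. Ties are broken arbitrarily, the two choices may overlap, and all the colors are marked if there are fewer than $\delta(Q)$. The marked colors are \emph{lifted by} $Q$, and their \emph{position} is $Q^+$. The position of a color that is never lifted is its home.

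\begin{lemma}\label{lift}
Let $Q$ be active and let $\ell\in[p]$. The number of ordinary colors with home in $A_\ell$ and position in $Q$ is either $0$ or at most $n(Q\cap A_\ell)-\delta(Q)$.
\end{lemma}

\begin{proof}
We first show that a color with position in $Q$ has its home in $Q$. This is clear if it is never lifted. Suppose it is lifted by $R$. Then $R^+\in Q$, so $R$ has a parent $R'$, and $R'$ meets $Q$. If $R'\subseteq Q$, we are done. Otherwise $Q$ is properly contained in $R'$. The parent of $Q$ then lies in $R'$ and contains the greatest cell $R^+$ of $R'$. Thus $Q^+=R^+\in Q$, which is impossible for an active square.

A color with home in $Q$ that is lifted before or at the turn of $Q$ is lifted by an active square $R\supseteq Q$. Its position $R^+$ is outside $Q$. So each color that we count has its home in $Q\cap A_\ell$, is considered at the turn of $Q$, and is not marked. Since $A_\ell$ is given by a threshold on one coordinate, $Q$ marks either all the considered colors with home in $A_\ell$, or at least $\delta(Q)$ of them.
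\end{proof}

\section{Integral colorings of labeled graphs}\label{Slabel}

Put $K=3B+2=O(2^p/\sqrt p)$.

\begin{lemma}\label{labeled}
Let $p\geq2$, and let a labeled graph have an $\mathbf n$-assignment $\mathbf x$, where $\mathbf n$ is integral. Then it has an admissible coloring from the palette with $n_S$ colors of each type $S$ and $K$ extra colors of type $[p]$.
\end{lemma}

\begin{proof}
Define homes and positions as in Section \ref{Sgrid}, and give the extra colors the home $\top$. For an ordinary color $c$ of type $S$ put $x_{ec}=x_{eS}/n_S$. Then $\sum_cx_{ec}=1$ for each edge $e$, and $\sum_{e\ni v}x_{ec}\leq1$ for each vertex $v$. For $q\in P$ let $y_{eq}$ be the sum of $x_{ec}$ over the ordinary colors with position $q$.

Apply Lemma \ref{round} to $\mathbf y$, with one block for each edge. For each vertex $v$ use the sets $\{(e,q):e\ni v,\ q\in Q\}$ with tolerance $\delta(Q)$, for all squares $Q$, and the set $\{(e,\top):e\ni v\}$ with tolerance $2$. The lemma applies because each edge has two ends and $\sum_{i\geq0}1/((i+1)(i+2))=1$. We obtain an element $\varphi(e)\in P$ for each edge $e$.

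For $Z\subseteq P$, let $d_v(Z)$ count the edges $e$ at $v$ with $\varphi(e)\in Z$, and put $y_v(Z)=\sum_{e\ni v}\sum_{q\in Z}y_{eq}$. We have
\begin{equation}\label{err}
d_v(Q)<y_v(Q)+\delta(Q)\quad\text{and}\quad d_v(\{\top\})<y_v(\{\top\})+2,
\end{equation}
and $d_v(Q)=0$ if $y_v(Q)=0$.

Consider a resource $h$ with label $\ell$, and an active square $Q$. The value $y_h(Q)$ is at most the number in Lemma \ref{lift}. In either case of that lemma we get $d_h(Q)\leq n(Q\cap A_\ell)$. Now let $D$ be a down-set that does not contain $\top$. It is partitioned by the maximal squares contained in it. Each such square $Q$ is active, for otherwise $Q^+\in D$ and the parent of $Q$ would be contained in $D$. Hence
\begin{equation}\label{down}
d_h(D)\leq n(D\cap A_\ell).
\end{equation}
The only down-set containing $\top$ is $P$. It satisfies (\ref{down}) too, because the degree of $h$ is $\sum_{S\ni\ell}\sum_{e\ni h}x_{eS}\leq n(A_\ell)$.

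Offer to each edge $e$ at $h$ the ordinary colors whose home lies in $A_\ell$ and is at most $\varphi(e)$. For a set $E'$ of these edges, apply (\ref{down}) to the down-set generated by $\varphi(E')$. It shows that at least $|E'|$ colors are offered to $E'$. By Hall's theorem the edges at $h$ can take distinct offered colors $\beta(e)$.

Next consider a job $j$ and a non-empty up-set $U$. The set $U\setminus\{\top\}$ is partitioned by the maximal squares contained in it, and these belong to $\mathcal B(U)$. By (\ref{err}) and Lemma \ref{boundary}, $d_j(U)\leq y_j(U)+B+2$. The value $y_j(U)$ is at most the number of ordinary colors with position in $U$. If such a color has its home outside $U$, then it is lifted by a square of $\mathcal B(U)$. A square $Q$ lifts at most $2\delta(Q)$ colors, so $y_j(U)\leq n(U)+2B$. Therefore
\begin{equation}\label{up}
d_j(U)\leq n(U)+K.
\end{equation}
Offer to each edge $e$ at $j$ all colors whose home is at least $\varphi(e)$. These include the $K$ extra colors. By (\ref{up}) and Hall's theorem the edges at $j$ can take distinct offered colors $\alpha(e)$.

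For each edge $e=jh$, the home of $\beta(e)$ lies in $A_{\ell(h)}$ and is at most the home of $\alpha(e)$. So (\ref{nest}) holds, and Lemma \ref{merge} gives the coloring.
\end{proof}

\section{List graphs with large defect}\label{Sdefect}

We begin with the colors $1,2,3$, taken modulo $3$. The gadgets are in the spirit of the hardness proof of Even, Itai and Shamir \cite{EIS} for timetables with three periods.

Put $\pi_i=\{i,i+1\}$. A \emph{rotor} is a left vertex with list $\{1,2,3\}$ and exactly three neighbors, whose lists are $\pi_1$, $\pi_2$ and $\pi_3$. Its edges have exactly two colorings. In \emph{state} $\sigma\in\{0,1\}$, the edge to the neighbor with list $\pi_i$ has color $i+\sigma$ for each $i$. Two rotors with a common neighbor must be in different states.

Let $F_0$ be obtained from the complete graph on four vertices by subdividing each edge once. The four original vertices are left vertices with list $\{1,2,3\}$. The two vertices that subdivide the $i$th perfect matching have list $\pi_i$.

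\begin{lemma}\label{base}
The list graph $F_0$ has a fractional coloring, and $\rho(F_0)\geq1/5$.
\end{lemma}

\begin{proof}
Splitting each edge equally between its two colors gives a fractional coloring. The left vertices are rotors, and any two of them have a common neighbor. After one edge is deleted, three rotors keep all their edges, and they cannot be in pairwise different states. So at least two edges must be deleted, and there are ten vertices.
\end{proof}

\begin{lemma}\label{sat}
There is $\rho_0>0$ such that it is NP-hard to distinguish colorable list graphs from those with defect at least $\rho_0$, even if all lists are subsets of $\{1,2,3\}$.
\end{lemma}

\begin{proof}
Consider CNF formulas in which each clause has three literals on distinct variables, and each variable occurs in exactly five clauses. By Feige \cite[Proposition 2.1.2]{F}, there is $\eta>0$ for which it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\eta$ of the clauses. Take such a formula with $M$ clauses and $3M/5$ variables.

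For each variable take rotors $u_1,\dots,u_{30}$, where $u_i$ and $u_{i+1}$ share their neighbor with list $\pi_i$. This gadget has $91$ vertices. The states alternate along it, so it has exactly two colorings, which we identify with the truth values. The neighbor of $u_i$ with list $\pi_{i+1}$ is not shared, and we call it a \emph{port}. There are five ports for each list and each parity of $i$. If a second edge is attached to a port, then its color is determined by the truth value, in opposite ways for the two parities.

For each clause take a right vertex $w$ adjacent to left vertices $w_1,w_2,w_3$, all with list $\{1,2,3\}$. Join $w_a$ to an unused port of the variable of the $a$th literal. Use a port with list $\{1,2\}$ for $a=1,2$, and with list $\{3,1\}$ for $a=3$. Choose its parity so that the color $c_a$ of the joining edge is $1$ exactly when the literal is false. The three edges at $w$ can be colored if and only if $c_1,c_2,c_3$ are not all equal. They are all equal only when they are all $1$, that is, when the clause is violated.

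So a satisfiable formula gives a colorable graph. Conversely, take a coloring that remains after some edges are deleted. Read the truth values from the intact variable gadgets, and set the others arbitrarily. A clause is satisfied if its six edges and its three variable gadgets are intact. Each deleted edge spoils this for at most five clauses. In the second case of Feige's theorem at least $\eta M/5$ edges must therefore be deleted. The graph has $91\cdot3M/5+4M<60M$ vertices, so $\rho_0=\eta/300$ works.
\end{proof}

We now multiply the defect by placing a copy of the graph on each edge of a hypercube. The copies share vertices, but the lists make them independent of each other.

\begin{lemma}\label{amplify}
Let $F$ have its lists in $\{1,2,3\}$, and let $d\geq1$. There is a list graph $F^{(d)}$ on $2^d|V(F)|$ vertices, with lists in $[d]\times\{1,2,3\}$, such that $\rho(F^{(d)})\geq d\rho(F)/2$. If $F$ has a coloring, or a fractional coloring, then so does $F^{(d)}$.
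\end{lemma}

\begin{proof}
The vertices are the pairs $(v,A)$ with $v\in V(F)$ and $A\subseteq[d]$. The pair $(v,A)$ is on the same side as $v$ and has list $A\times L(v)$. For each $A$ and each $a\in A$ put $A'=([d]\setminus A)\cup\{a\}$. Place a copy of $F$, of \emph{index} $a$, on the left vertices $(u,A)$ and the right vertices $(v,A')$. There are $d2^{d-1}$ copies, and they are edge-disjoint.

Since $A\cap A'=\{a\}$, the edge $uv$ of this copy may use exactly the colors in $\{a\}\times(L(u)\cap L(v))$. Each copy therefore requires at least $\rho(F)|V(F)|$ deletions, which gives the bound on the defect. Each vertex lies in at most one copy of each index. Hence colorings of the copies, integral or fractional, never conflict.
\end{proof}

\section{The simulation of lists by groups}\label{Ssim}

Let $p\geq4$ and $1\leq s\leq p-2$. Let $\mathcal S$ be the family of $s$-element subsets of $[p-1]$, and let $N=|\mathcal S|$.

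\begin{lemma}\label{simulate}
Let $F$ be a list graph with lists in $\mathcal S$, and let $k\geq0$ be an integer. There are an integer $T$ and a separated $H$ with $p$ groups and $s$ professors such that
\begin{enumerate}
\item if $F$ has a coloring, then $\chi'(H)\leq T$;
\item if $F$ has a fractional coloring, then $\chi'_f(H)\leq T$;
\item if $\chi'(H)\leq T+k$, then $\rho(F)\leq k$.
\end{enumerate}
For fixed $p$ and $k$ they can be constructed in polynomial time.
\end{lemma}

\begin{proof}
Put $\tau=N(N+s)k|V(F)|+1$ and $T=N\tau$. Start with one isolated machine in each group. The group $\mathcal G_p$ will have no hyperedges. Each operation, except those in the copies of $F$ below, receives an \emph{intended type} in $\mathcal S$.

Take $s$ professors. For each $S=\{\ell_1<\dots<\ell_s\}\in\mathcal S$ and each $i\in[s]$, the $i$th professor has $\tau$ hyperedges at $\mathcal G_{\ell_i}$, of intended type $S$.

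For $S\in\mathcal S$ we define two kinds of \emph{$S$-hubs}.
\begin{itemize}
\item An \emph{$S$-job} is a job that, for each $S'\in\mathcal S\setminus\{S\}$, has $\tau$ parallel edges of intended type $S'$ to a new machine in a group $\mathcal G_\ell$ with $\ell\in S\setminus S'$.
\item An \emph{$S$-machine} is a machine in $\mathcal G_p$ that, for each $S'\in\mathcal S\setminus\{S\}$, has $\tau$ parallel edges of intended type $S'$ to a new $S'$-job.
\end{itemize}
These $T-\tau$ edges are the \emph{blocking edges} of the hub. Create one $S$-job for each $S\in\mathcal S$. In addition, create an $S$-hub $z(v,S)$ for each $v\in V(F)$ and each $S\in L(v)$. It is an $S$-job if $v$ is a left vertex, and an $S$-machine otherwise.

Finally take $\tau$ disjoint copies of $F$. Their left vertices are jobs, and their right vertices are machines in $\mathcal G_p$. In each copy give each vertex $v$ a new \emph{twin} $v'$, which is a machine in $\mathcal G_p$ if $v$ is a job, and a job otherwise. Join $v$ to $v'$ by $T-|L(v)|$ parallel edges. Of these, $\tau-1$ have intended type $S$ for each $S\in L(v)$, and $\tau$ have intended type $S$ for each $S\in\mathcal S\setminus L(v)$. For each $S\in L(v)$ join $v'$ to $z(v,S)$ by one edge of intended type $S$, called a \emph{signal}. All the copies use the same hubs $z(v,S)$. This completes $H$.

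Each operation fits its intended type, and the edges of the copies of $F$ fit every $S\in\mathcal S$. Each vertex of $\Gamma$ has at most $\tau$ operations of each intended type. A vertex $v$ of a copy has only $\tau-1$ of intended type $S$ when $S\in L(v)$. Thus a fractional coloring of $F$, used in every copy, gives a $\mathbf t$-assignment with $t_S=\tau$ on $\mathcal S$ and $t_S=0$ elsewhere. The assignment is integral if the coloring is. Lemma \ref{lp} gives the first two claims.

For the third claim, color $H$ from a set of $T+k$ colors. For $S\in\mathcal S$, let $C_S$ be the set of colors whose hyperedges are at exactly the groups $\mathcal G_\ell$ with $\ell\in S$. These sets are disjoint. Each professor has $T$ hyperedges and so misses $k$ colors. A color missed by no professor lies in some $C_S$. Hence
\begin{equation}\label{cover}
\sum_{S\in\mathcal S}|C_S|\geq T+k-sk.
\end{equation}
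Call a color \emph{free} at a hub if none of its blocking edges has that color. Each hub has exactly $\tau+k$ free colors. We claim that an $S$-hub has at most $(N+s)k$ free colors outside $C_S$.

The blocking edges of an $S$-job end in groups $\mathcal G_\ell$ with $\ell\in S$, so all of $C_S$ is free there. The number of its other free colors is $\tau+k-|C_S|$. This number is non-negative for every $S\in\mathcal S$, since an $S$-job exists. By (\ref{cover}) these $N$ numbers sum to at most $(N+s)k$. This proves the claim for $S$-jobs.

Now consider an $S$-machine and $S'\neq S$. Its edges to the $S'$-job use $\tau$ of the $\tau+k$ colors free at that job. They therefore use all but at most $k$ colors of $C_{S'}$. By (\ref{cover}) at most $sk$ colors lie outside all the sets $C_{S'}$, $S'\in\mathcal S$. So the machine has at most $(N-1)k+sk$ free colors outside $C_S$, and the claim holds.

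Call a signal at $z(v,S)$ \emph{wrong} if its color is not in $C_S$. The signals at a hub have distinct free colors, and there are at most $N|V(F)|$ hubs $z(v,S)$. So there are at most $N|V(F)|(N+s)k<\tau$ wrong signals. Fix a copy of $F$ whose twins have none.

For a vertex $v$ of this copy, exactly $|L(v)|+k$ colors are absent from the edges $vv'$. They include the colors of the $|L(v)|$ signals at $v'$, one in $C_S$ for each $S\in L(v)$. Hence all but at most $k$ of the edges of $F$ at $v$ have the color of a signal at $v'$. Delete the exceptions at every vertex, at most $k|V(F)|$ edges in all. Give each remaining edge the set $S$ for which its color lies in $C_S$. This set is in the lists of both ends, and different edges at a vertex receive different sets. Thus $\rho(F)\leq k$.
\end{proof}

\section{The proofs of the remaining theorems}\label{Sproofs}

\begin{proof}[Proof of Theorem \ref{separated}]
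By Theorem \ref{general} we may assume $p\geq2$. Let $(\mathbf t,\mathbf x)$ be an optimal solution of the linear program. Partition the types into $W=\binom p{\lfloor p/2\rfloor}$ chains. For each chain $S_1\subset\dots\subset S_a$ put $\theta_i=t_{S_1}+\dots+t_{S_i}$, with $\theta_0=0$. Give the points of $(\theta_{i-1},\theta_i]$ the type $S_i$, and let $n_{S_i}$ be the number of integers in this interval. Then $\sum_Sn_S\leq\chi'_f(H)$.

Spread each $x_{eS_i}$ uniformly over the interval of $S_i$. By (\ref{A2}), each vertex of $\Gamma$ carries weight at most $1$ in any interval of length $1$. For each integer $u$ with $1\leq u\leq\theta_a$, transfer to the type of $u$ the weight of the hyperedges in $(u-1,u]$ and the weight of the edges in $(u,u+1]$. Transfer the remaining weight of the hyperedges, which lies in $(\lfloor\theta_a\rfloor,\theta_a]$, to $[p]$. Transfer the remaining weight of the edges, which lies in $(0,1]$, to $\emptyset$. Hyperedges move only to supersets and edges only to subsets, so all operations still fit their types.

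The hyperedges now have an assignment for $\mathbf n$ with $n_{[p]}$ increased by $W$. They form a labeled graph in which $\mathcal G_\ell$ has label $\ell$. Lemma \ref{labeled} colors them with $n_S$ colors of each type $S$ and $W+K$ further colors.

The edges have an assignment for $\mathbf n$ with $n_\emptyset$ increased by $W$. Label the machines of $\mathcal G_\ell$ by $\ell$, and apply Lemma \ref{labeled} with each type replaced by its complement. This colors the edges with the same $n_S$ colors of each type $S$, and with another $W+K$ further colors.

In a shared color of type $S$, the hyperedges use only groups indexed by $S$, and the edges use only the other groups. Since $H$ is separated, an edge and a hyperedge have no common job. The two colorings together therefore color $H$, and
\[\chi'(H)\leq\chi'_f(H)+2(W+K)=\chi'_f(H)+O(2^p/\sqrt p).\qedhere\]
\end{proof}

In the next two proofs, for $p\geq4$, we put $N=\binom{p-1}s\geq3$ and $d=\lfloor N/3\rfloor\geq N/5$. We identify $[d]\times\{1,2,3\}$ with a subset of $\mathcal S$.

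\begin{proof}[Proof of Theorem \ref{lower}]
By Lemmas \ref{base} and \ref{amplify}, $F_0^{(d)}$ has a fractional coloring and defect at least $d/10$. Apply Lemma \ref{simulate} to it with $k=\lceil d/10\rceil-1$. Then $\chi'_f(H)\leq T$ and $\chi'(H)\geq T+k+1\geq T+N/50$.

For $p=3$ take $F_0$ itself. Its left vertices are jobs, and $\mathcal G_i$ consists of the two vertices with list $\pi_i$. Add one professor with one hyperedge at each group. Assign the hyperedge at $\mathcal G_i$ to the type $\{i\}$, and split each edge at $\mathcal G_i$ equally between the other two one-element types. This shows $\chi'_f(H)\leq3$. In a coloring with three colors the hyperedges have distinct colors, so we may assume that the one at $\mathcal G_i$ has color $i+2$. The edges then give a coloring of $F_0$, contrary to Lemma \ref{base}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
Given a list graph $F$ as in Lemma \ref{sat}, apply Lemma \ref{simulate} to $F^{(d)}$ with $k=\lceil d\rho_0/2\rceil-1$. For fixed $p$ this takes polynomial time. If $F$ is colorable, then $\chi'(H)\leq T$. If $\rho(F)\geq\rho_0$, then $\rho(F^{(d)})>k$ by Lemma \ref{amplify}, and so $\chi'(H)\geq T+k+1\geq T+\rho_0N/10$. We take $\varepsilon=\rho_0/10$.
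\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
For $p=3$ the lower bounds follow from the last sentence of Theorem \ref{lower}. For $p\geq4$, Theorem \ref{lower} with $s=\lfloor(p-1)/2\rfloor$ gives a separated hypergraph with gap $\Omega(2^p/\sqrt p)$. With Theorems \ref{general} and \ref{separated} this proves the first two items. If $1\leq s\leq p/3$, then $\binom{p-1}s\geq\frac23\binom ps$, and $\binom p{i-1}\leq\frac12\binom pi$ for $1\leq i\leq s$. By Theorems \ref{lower} and \ref{general}, the largest gap with at most $s$ professors therefore lies between $\frac1{75}\binom ps$ and $3\binom ps+4$.
\end{proof}

\end{document}
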